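\documentclass[reqno]{amsart}
\usepackage{amsthm,amsmath,amssymb,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\fmin}{f_{\min}}
\newcommand{\ub}[3]{\mathrm{ub}(#1,\,#2)_{#3}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand*\dif{\mathop{}\!\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\epsilon}{\varepsilon}

\title[Convergence of a measure-based SOS-hierarchy]{Convergence and exact rate of a measure-based sum-of-squares hierarchy for all temperate reference measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{polynomial optimization; sums of squares; Markov inequality; moment problem; weighted approximation}
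\subjclass{90C23, 90C22, 44A60, 41A17}

\begin{document}

\begin{abstract}
Lasserre's measure-based hierarchy bounds the minimum of a polynomial $f$ from above by averaging $f$ against sum-of-squares densities with respect to a reference measure $\mu$. On $\R^n$, the bounds converge when $\mu$ has exponential tails. Slot and Wiedmer used a Markov inequality to show that they can fail to converge under heavier tails. We determine when, and how fast, the bounds converge for every measure whose log-density is comparable to a temperate weight function. No symmetry, convexity or product structure is assumed: the class contains every density with finite moments whose logarithm has bounded gradient or bounded Hessian. We prove that a Markov inequality in some direction is the only obstruction. For coercive $f$ with nondegenerate minimizers, the error at level $r$ has exact order $M_r^{-2}$, where $M_r$ is the smallest directional Markov factor of $\mu$ in degree $r$. Moreover, the bounds converge for all $f$ if and only if they converge for a single coercive $f$, and this happens if and only if $\mu$ is determined by its moments. For symmetric unimodal densities with regular tails, we identify $M_r$ with a truncated Krein integral.
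\end{abstract}

\maketitle

\section{Introduction}
Let $\mu$ be a probability measure on $\R^n$ with finite moments and support $\mathbf X$. For a polynomial $f\in\R[x]$ in $n$ variables, we wish to compute
\[
    \fmin:=\inf_{x\in\mathbf X}f(x).
\]
Lasserre~\cite{Las} approximates this value from above by the nonincreasing sequence
\begin{equation}\label{EQ:ub}
    \ub{f}{\mu}{r}:=\inf_{\sigma\in\Sigma[x]_{2r}}\left\{\int f\sigma\dif\mu \;:\; \int\sigma\dif\mu=1\right\},
\end{equation}
where $\Sigma[x]_{2r}$ denotes the sums of squares of degree at most $2r$. Each term is the value of a semidefinite program built from the moments of $\mu$. The user of the method is free to choose $\mu$. This paper asks which choices make~\eqref{EQ:ub} converge to $\fmin$, and at what rate.

\subsection*{Asymptotics on compact sets}
If $\mathbf X$ is compact, every choice of $\mu$ gives convergence~\cite{Las}. For the Lebesgue measure on a sufficiently regular compact set, Slot and Laurent~\cite{SL} bound the error by $O(\log^2 r/r^2)$.

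\subsection*{The non-compact setting}
On $\mathbf X=\R^n$, the tails of $\mu$ matter. Write $\Gamma_\alpha$ for the probability measure with density proportional to $\exp(-\sum_i|x_i|^\alpha)$.

\begin{theorem}[\cite{Las}, see also {\cite[Theorem 5]{SW}}]\label{THM:las}
If $\alpha\ge1$, then $\ub{f}{\Gamma_\alpha}{r}\to\fmin$ for every $f\in\R[x]$.
\end{theorem}

\begin{theorem}[{\cite[Theorem 6]{SW}}]\label{THM:sw}
If $0<\alpha<1$, then $\lim_r\ub{x_1^2}{\Gamma_\alpha}{r}>0$.
\end{theorem}

Gribling, Klep and Kumar recently found the rate in the Gaussian case.

\begin{theorem}[\cite{GKK}]\label{THM:gkk}
If $f$ attains its minimum on $\R^n$, then $\ub{f}{\Gamma_2}{r}-\fmin=O(1/r)$. This order is attained for $n=1$ and $f=x^2$.
\end{theorem}

Theorem~\ref{THM:las} rests on Carleman's condition for the marginals. Theorem~\ref{THM:sw} rests on a Markov inequality with a constant independent of the degree, due to Nevai and Totik~\cite{NT} and used in the form given by Bun and Steinke~\cite{BS}. The first is a sufficient condition for convergence and the second a sufficient condition for failure. These arguments say nothing about a measure that satisfies neither.

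\subsection*{Relation to the moment problem}
A measure is \emph{determinate} if no other positive measure on $\R^n$ has the same moments. The threshold $\alpha=1$ is also the threshold for determinacy of $\Gamma_\alpha$, which suggests a general link. For $n\ge2$, however, determinacy does not even imply that polynomials are dense in $L^2(\mu)$~\cite{BT}. We refer to~\cite{dJ,PS} for sufficient conditions for determinacy in several variables, and to~\cite{KP} for variational criteria.

\subsection{Our contributions}
We answer both questions for the following class of measures. Inequality~\eqref{EQ:temperate} is a version of H\"ormander's notion of a temperate weight function~\cite[Section 10.1]{Hor2}.

\begin{definition}\label{DEF:temperate}
A continuous function $V:\R^n\to[1,\infty)$ is a \emph{temperate potential} if $V(x)/\log|x|\to\infty$ as $|x|\to\infty$, and if there are $K\ge1$ and an integer $N\ge1$ with
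\begin{equation}\label{EQ:temperate}
    V(x+a)\le K(1+|a|)^N\,V(x)\qquad\forall\,x,a\in\R^n.
\end{equation}
A probability measure $\mu$ is \emph{temperate}, with potential $V$, if for some $\kappa\ge1$ it has a density $w$ satisfying
\begin{equation}\label{EQ:density}
    \kappa^{-1}e^{-\kappa V}\le w\le\kappa\,e^{-V/\kappa}.
\end{equation}
\end{definition}

Every $\Gamma_\alpha$ is temperate, with $V=1+|x|^\alpha$. Provided its moments are finite, so is every density whose logarithm has bounded gradient or bounded Hessian, and every location mixture of a Gaussian (Appendix~\ref{SEC:examples}). The potential may be nonconvex, and may grow slowly along curved valleys and quickly elsewhere.

For a unit vector $v\in\R^n$ and $r\ge1$, define the \emph{Markov factors}
\begin{equation}\label{EQ:markovfactor}
    M_r(v):=\sup_{\substack{0\ne p\in\R[x]\\ \deg p\le r}}\frac{\int_{|x|\le1}|\partial_vp|\dif x}{\int|p|\dif\mu},
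    \qquad M_r:=\min_{|v|=1}M_r(v).
\end{equation}
Our first result says that the mechanism behind Theorem~\ref{THM:sw} is the only way in which the hierarchy can fail.

\begin{theorem}[Characterization]\label{THM:main1}
For a temperate measure $\mu$, the following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
    \item $\ub{f}{\mu}{r}\to\fmin$ for every $f\in\R[x]$.
    \item $\ub{f}{\mu}{r}\to\fmin$ for at least one coercive $f\in\R[x]$.
    \item $\mu$ is determinate.
    \item Polynomials are dense in $L^q(\mu)$ for some, equivalently all, $q\in[1,\infty)$.
    \item $\sup_rM_r(v)=\infty$ for every unit vector $v$.
\end{enumerate}
If these conditions hold, then \textup{(i)}, \textup{(iii)} and \textup{(iv)} also hold for every probability measure $\nu$, with arbitrary support, such that $\int e^{cV}\dif\nu<\infty$ for some $c>0$.
\end{theorem}

Thus a temperate measure works either for all polynomials or for no coercive polynomial. Some regularity is necessary here: for general measures, neither of (i) and (iii) implies the other (Section~\ref{SEC:discussion}). Second, we show that the Markov factor also dictates the speed of convergence.

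\begin{theorem}[Exact rate]\label{THM:main2}
Let $\mu$ be temperate. If $f\in\R[x]$ attains its minimum on $\R^n$, then
\[
    \ub{f}{\mu}{r}-\fmin=O(M_r^{-2}).
\]
If $f$ is coercive, the error is $\Omega(M_r^{-\deg f})$. If in addition the Hessian of $f$ is positive definite at each global minimizer, the error is $\Theta(M_r^{-2})$. Up to constant factors, $M_r$ depends only on the potential $V$.
\end{theorem}

In particular, replacing the density $w$ by a normalized power $w^\beta$, $\beta>0$, changes neither the convergence nor the order of $M_r$. Third, we compute $M_r$ for symmetric unimodal potentials, which may be highly anisotropic.

\begin{theorem}[Krein formula]\label{THM:main3}
Let $\mu$ be temperate. Suppose that the sets $\Omega_s=\{V\le s\}$ are convex and symmetric about the origin, and that $\Omega_{2s}\subseteq\Lambda\,\Omega_s$ for some $\Lambda>1$ and all large $s$. Then
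\[
    M_r\asymp\min_{|v|=1}\int_\R\frac{\min\{V(tv),\,r\}}{1+t^2}\dif t.
\]
Hence the conditions of Theorem~\ref{THM:main1} hold if and only if Krein's integral $\int_\R V(tv)(1+t^2)^{-1}\dif t$ diverges for every unit vector $v$.
\end{theorem}

Table~\ref{TAB:rates} lists some radial examples. Theorems~\ref{THM:las}--\ref{THM:gkk} are special cases.

\begin{table}[ht]
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
potential $V(x)$ & order of $M_r$ & order of the error\\ \hline
$1+|x|^\alpha$, \ $\alpha>1$ & $r^{1-1/\alpha}$ & $r^{-2+2/\alpha}$\\
$1+|x|$ & $\log r$ & $(\log r)^{-2}$\\
$1+|x|/\log(e+|x|)$ & $\log\log r$ & $(\log\log r)^{-2}$\\
$1+|x|^\alpha$, \ $0<\alpha<1$ & $1$ & $1$
\end{tabular}\vspace{0.2cm}
\caption{Exact rates for coercive $f$ with nondegenerate minimizers.}
\label{TAB:rates}
\end{table}

\subsection{High-level approach and related work}
We compare both $M_r$ and the error of~\eqref{EQ:ub} with a third quantity $T_r$. It measures how large a plurisubharmonic function of logarithmic growth can be at unit distance from $\R^n$, in the worst direction, if it is bounded by $V$ on $\R^n$. This is a variant of Siciak's weighted extremal function~\cite{Sic}. Mergelyan's solution of Bernstein's approximation problem on the line uses a similar quantity, see~\cite{Lub}.

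\medskip\noindent\textbf{Lower bounds.}
Cauchy's estimate gives a Markov inequality with constant $O(T_r)$ in some direction. A polynomial density then cannot concentrate on a set much thinner than $1/T_r$ in that direction. This part is a quantitative, multivariate form of the argument of Slot and Wiedmer~\cite[Proposition 9]{SW}. For univariate Freud weights, Markov inequalities with a constant of the form in Theorem~\ref{THM:main3} are due to Levin and Lubinsky~\cite{LL}.

\medskip\noindent\textbf{Upper bounds.}
The converse is the main point. We write down a holomorphic peak function of width $1/T_r$, and correct it to a polynomial by solving a $\bar\partial$-equation. The use of H\"ormander's estimates for weighted polynomial approximation goes back to Taylor~\cite{Tay} and Sibony~\cite{Sib}. These estimates control the correction on $\CC^n$, whereas we need it on $\R^n$. Restricting to $\R^n$ costs a factor that depends on the \emph{largest} directional growth of the weight, which may be far greater than $T_r$. We use~\eqref{EQ:temperate} to make the weight essentially convex in the imaginary variable. The volume of one of its sublevel sets then appears both in the size of the $\bar\partial$-data and in the cost of restriction, and it cancels.

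\subsection{Notations}
We write $z=x+iy\in\CC^n$ and $\br{z}=1+|z|$, so that $\br{z+z'}\le\br z\br{z'}$. The ball in $\R^n$ with center $x$ and radius $R$ is $B(x,R)$, and $B_R=B(0,R)$. The volume of $D\subseteq\R^n$ is $|D|$. A polynomial is coercive if it tends to $+\infty$ as $|x|\to\infty$. We abbreviate plurisubharmonic to psh. Constants $C>0$ may change from line to line, and never depend on $r$ or $v$. We write $A_r\asymp B_r$ for $A_r=\Theta(B_r)$. In Sections~\ref{SEC:lower}--\ref{SEC:krein}, the data $\mu,w,V,K,N,\kappa$ are as in Definition~\ref{DEF:temperate}.

\section{A Markov inequality limits the rate of convergence}\label{SEC:lower}
For real $r\ge1$, let $\cU_r$ be the set of continuous psh functions $u:\CC^n\to[0,\infty)$ with
\[
    u\le V\ \text{ on }\R^n\qquad\text{and}\qquad\sup_{z\in\CC^n}\big(u(z)-r\log\br z\big)<\infty.
\]
For unit vectors $v\in\R^n$, set
\[
    T_r(v):=\sup_{u\in\cU_r}u(iv),\qquad T_r:=\inf_{|v|=1}T_r(v).
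\]
The set $\cU_r$ contains the constant $1$ and is closed under finite maxima. By~\eqref{EQ:temperate}, it is also closed under the operations
\begin{equation}\label{EQ:operations}
    u(z)\mapsto u(\bar z),\qquad u(z)\mapsto\frac{u(z+a)}{K\br a^N}\quad(a\in\R^n).
\end{equation}

Let $G(\zeta)=\log|\zeta+\sqrt{\zeta^2-1}|\ge0$ be the Green function of $\CC\setminus[-1,1]$, extended by zero on $[-1,1]$. It is continuous and subharmonic on $\CC$. The maximum principle gives the Bernstein--Walsh inequality: if $F$ is subharmonic on $\CC$, $F\le r\log\br\zeta+O(1)$, and $F\le A$ on $[-\rho,\rho]$, then
\begin{equation}\label{EQ:BW}
    F(\zeta)\le A+r\,G(\zeta/\rho)\qquad\forall\,\zeta\in\CC.
\end{equation}
Apply this to $F(\zeta)=u(\zeta v)$ with $\rho=1$, and note that $u\in\cU_{sr}$ implies $u/s\in\cU_r$ for $s\ge1$. We obtain
\begin{equation}\label{EQ:Tbasic}
    1\le T_r\le T_r(v)\le Cr,\qquad T_r\le T_{sr}\le sT_r\quad(s\ge1).
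\end{equation}

We will repeatedly use a weighted form of the three lines theorem, proved in Appendix~\ref{SEC:strip}.

\begin{lemma}\label{LEM:strip}
Let $F$ be a continuous subharmonic function on $\CC$ of at most polynomial growth. Suppose that $F(t)\le A_0\br t^N$ and $F(t+i)\le A_1\br t^N$ for all $t\in\R$, where $A_0,A_1\ge0$. Then, for a constant $C_N$ depending only on $N$,
\[
    F(t+is)\le C_N\br t^N\big((1-s)A_0+sA_1\big)\qquad\forall\,t\in\R,\ s\in[0,1].
\]
\end{lemma}

\begin{lemma}\label{LEM:markov}
For every $R>0$ there is a constant $C$ such that, for all unit vectors $v$ and all $p\in\R[x]$ of degree at most $r$,
\[
    \int_{B_R}|\partial_vp|\dif x\le C\,T_r(v)\int|p|\dif\mu.
\]
In particular, $M_r\le CT_r$.
\end{lemma}
\begin{proof}
Assume $\int|p|\dif\mu=1$, and consider the polynomial
\[
    q(z)=\int_{B_R}p(z+a)\,\operatorname{sign}(\partial_vp(a))\dif a.
\]
The quantity to be bounded is $\partial_vq(0)$. By~\eqref{EQ:temperate} and~\eqref{EQ:density}, there is an $s=s(R)\ge1$ with $w(x+a)\ge e^{-sV(x)}$ for all $x\in\R^n$ and $a\in B_R$. Hence $|q|\le e^{sV}$ on $\R^n$, and $u=s^{-1}\log^+|q|$ lies in $\cU_r$. By~\eqref{EQ:temperate} and~\eqref{EQ:operations}, for $t\in\R$,
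\[
    u(tv)\le K\br t^NV(0),\qquad u(tv\pm iv)\le K\br t^NT_r(v).
\]
Lemma~\ref{LEM:strip}, applied to $u(\zeta v)$ and $u(\bar\zeta v)$, gives $u(\zeta v)\le C(1+|\Im\zeta|\,T_r(v))$ for $|\zeta|\le1$. So $|q(\zeta v)|\le C$ on the disc $|\zeta|\le1/T_r(v)$. Cauchy's estimate on this disc finishes the proof.
\end{proof}

\begin{proposition}\label{PROP:lower}
Let $f$ be coercive of degree $d$. Then $\ub f\mu r-\fmin=\Omega(T_r^{-d})$. If the Hessian of $f$ is positive definite at each global minimizer, the error is $\Omega(T_r^{-2})$. Furthermore, $\ub{|x|^2}{\mu}{r}=\Omega(M_{2r}^{-2})$.
\end{proposition}
\begin{proof}
Let $\sigma$ be feasible for~\eqref{EQ:ub}, and put $Z_\epsilon=\{f\le\fmin+\epsilon\}$.

\medskip\noindent\textbf{Step 1.}
Suppose that $\int_{B_{2R}}|\partial_v\sigma|\dif x\le A$ for some unit vector $v$ and $A\ge1$. Suppose also that $Z_\epsilon\subseteq B_R$, and that $Z_\epsilon$ meets each line parallel to $v$ in a set of length at most $\ell$. For $b\perp v$ with $|b|\le R$, the segment $I_b=\{b+tv:|t|\le R\}$ lies in $B_{2R}$, and
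\[
    \max_{I_b}\sigma\le\frac1{2R}\int_{I_b}\sigma+\int_{I_b}|\partial_v\sigma|.
\]
On $B_{2R}$, the density $w$ is bounded above and away from zero. Integrating over $b$ therefore gives $\int_{Z_\epsilon}\sigma\dif\mu\le C_RA\ell$. If $C_RA\ell\le\frac12$, then half of the mass of $\sigma\mu$ lies outside $Z_\epsilon$, so that
\begin{equation}\label{EQ:gap}
    \int(f-\fmin)\,\sigma\dif\mu\ge\epsilon/2.
\end{equation}

\medskip\noindent\textbf{Step 2.}
Choose $R$ with $Z_1$ in the interior of $B_R$, and $v$ with $T_{2r}(v)\le2T_{2r}$. By Lemma~\ref{LEM:markov} and~\eqref{EQ:Tbasic}, we may take $A=CT_r$. The Remez inequality states that $\max_I|P|\le(4|I|/|J|)^d\sup_J|P|$ for a univariate polynomial $P$ of degree at most $d$ and a measurable subset $J$ of an interval $I$. Since $f-\fmin>1$ at the endpoints of each $I_b$, we may take $\ell=8R\epsilon^{1/d}$ for $\epsilon\le1$. Thus~\eqref{EQ:gap} holds with $\epsilon$ a small multiple of $T_r^{-d}$.

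If the minimizers are nondegenerate, there are finitely many, and for small $\epsilon$ the balls of radius $C\sqrt\epsilon$ around them cover $Z_\epsilon$. We may then take $\ell=C\sqrt\epsilon$, and~\eqref{EQ:gap} holds with $\epsilon$ a small multiple of $T_r^{-2}$.

Finally, for $f=|x|^2$, take $R=\frac12$, a direction $v$ attaining $M_{2r}$, $A=1+M_{2r}$ and $\ell=2\sqrt\epsilon$. As $M_{2r}\ge M_1>0$, we get~\eqref{EQ:gap} with $\epsilon$ a small multiple of $M_{2r}^{-2}$.
\end{proof}

\section{The upper bounds converge as fast as the Markov inequality allows}\label{SEC:upper}
We now prove Theorem~\ref{THM:main2}. The central ingredient is the following approximation result.

\begin{lemma}\label{LEM:approx}
For every $c>0$ and integer $j\ge1$ there are constants $\theta,T_*,C>0$ with the following property. Suppose that $T_r\ge T_*$, and that $g$ is holomorphic on the tube $\{|y|<2\}$ with
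\begin{equation}\label{EQ:gbound}
    |g(x+iy)|\le\exp\big(\theta\,T_r\br x^{-N}\big).
\end{equation}
Then there is a polynomial $p\in\CC[z]$ of degree at most $r$ such that
\[
    \int_{B(x_0,1)}|p-g|^2\dif x\le C\,T_r^{-j}\,e^{cV(x_0)}\qquad\forall\,x_0\in\R^n.
\]
\end{lemma}

We postpone the proof and first derive the rate.

\begin{proposition}\label{PROP:upper}
If $f$ attains its minimum at $x^*\in\R^n$, then $\ub f\mu r-\fmin=O(T_r^{-2})$.
\end{proposition}
\begin{proof}
The choice $\sigma=1$ bounds the error by a constant. We may therefore assume that $T_r$ exceeds any fixed constant.

\medskip\noindent\textbf{Step 1: A peak function.}
Define
\[
    Q(z)=\Big(1+\frac1{16}\sum_{i=1}^nz_i^2\Big)^N,\qquad
    \Phi(z)=\Big(\frac z{Q(z)},\,1-\frac1{Q(z)}\Big)\in\CC^{n+1}.
\]
For $|y|<2$ we have $|Q(z)|\ge(\frac34+\frac1{16}|x|^2)^N$. So $\Phi$ is holomorphic on the tube, and $|\Im\Phi(z)|\le C\br x^{-N}$ there. On $\R^n$, the map $\Phi$ is real, and $|\Phi(x)|$ is comparable to $\min\{1,|x|\}$. The entire function
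\[
    E(\zeta)=\prod_{i=1}^{n+1}\Big(\frac{\sin\zeta_i}{\zeta_i}\Big)^{n+2}
\]
satisfies $E(0)=1$, $|E(\zeta)|\le e^{C|\Im\zeta|}$ on $\CC^{n+1}$, and $|E(\zeta)|\le C\br\zeta^{-n-2}$ on $\R^{n+1}$.

For $\lambda\ge1$, put $g(z)=E(\lambda\Phi(z-x^*))$. This function is real on $\R^n$, and is at least $\frac12$ on a ball around $x^*$ of radius comparable to $1/\lambda$. Since $f(x)-\fmin\le C|x-x^*|^2$ on $B(x^*,1)$, we obtain
\begin{align}
    \int g^2\dif\mu&\ge C^{-1}\lambda^{-n},\label{EQ:gmass}\\
    \int(f-\fmin)g^2\dif\mu&\le C\int_{B_1}|x|^2\br{\lambda x}^{-2n-4}\dif x+C\lambda^{-2n-4}\le C\lambda^{-n-2}.\label{EQ:gerror}
\end{align}

\medskip\noindent\textbf{Step 2: Passing to a polynomial.}
Let $c=(2^{N+1}K\kappa)^{-1}$, so that $w\le\kappa e^{-2cV(x_0)}$ on $B(x_0,1)$. Apply Lemma~\ref{LEM:approx} with this $c$ and $j=n+2$. If $\lambda$ is a sufficiently small fixed multiple of $T_r$, then $g$ satisfies~\eqref{EQ:gbound}. As $g$ is real on $\R^n$, we may replace the coefficients of the resulting polynomial $p$ by their real parts. Averaging over the balls $B(x_0,1)$ gives
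\[
    \int(1+f-\fmin)(p-g)^2\dif\mu\le CT_r^{-n-2}\int_{\R^n}\br{x_0}^{\deg f}e^{-cV(x_0)}\dif x_0\le C\lambda^{-n-2}.
\]
For large $T_r$, the bounds~\eqref{EQ:gmass} and~\eqref{EQ:gerror} thus hold with $p$ in place of $g$. The density $\sigma=p^2/\int p^2\dif\mu$ is feasible for~\eqref{EQ:ub} and has error $O(\lambda^{-2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:main2}]
Propositions~\ref{PROP:lower} and~\ref{PROP:upper}, applied to $f=|x|^2$, give $T_r\le CM_{2r}$. By~\eqref{EQ:Tbasic}, $T_r\le3T_{\lfloor r/2\rfloor}\le CM_r$ for $r\ge2$. Together with Lemma~\ref{LEM:markov}, this shows
\begin{equation}\label{EQ:MT}
    M_r\asymp T_r.
\end{equation}
The two propositions now give the stated rates. By definition, $T_r$ depends only on $V$.
\end{proof}

To prove Lemma~\ref{LEM:approx}, we need H\"ormander's $L^2$-estimate.

\begin{theorem}[{\cite[Theorem 4.4.2]{Hor1}}]\label{THM:hormander}
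Let $\varphi$ be psh on $\CC^n$, and let $\eta$ be a $(0,1)$-form with $\bar\partial\eta=0$ and $\int|\eta|^2e^{-\varphi}<\infty$. Then there is a function $h$ with $\bar\partial h=\eta$ and
\[
    \int_{\CC^n}|h|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int_{\CC^n}|\eta|^2e^{-\varphi},
\]
where the integrals are taken with respect to Lebesgue measure.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{LEM:approx}]
We construct a psh weight $U$, describe its shape, and then solve a $\bar\partial$-equation with it.

\medskip\noindent\textbf{Step 1: The weight.}
For each unit vector $v$, some element of $\cU_r$ exceeds $T_r/2$ at $iv$, and hence near $iv$. By compactness and~\eqref{EQ:operations}, a finite maximum gives a single $u\in\cU_r$ with $u(\bar z)=u(z)$ and $u(iv)>T_r/2$ for all unit vectors $v$. Set
\[
    U(z)=\sup_{a\in\R^n}\frac{u(z+a)}{K\br a^N}.
\]
The terms tend to zero as $|a|\to\infty$, locally uniformly in $z$. So $U$ is continuous, and therefore psh. From~\eqref{EQ:operations} and $\log\br{z+a}\le\log\br z+\log\br a$, we see that $U\in\cU_r$. Moreover,
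\begin{equation}\label{EQ:U}
    U(\bar z)=U(z),\qquad U(z+a)\le\br a^NU(z),\qquad U(iv)\ge\frac{T_r}{2K}
\end{equation}
for all $z\in\CC^n$, $a\in\R^n$ and unit vectors $v$.

\medskip\noindent\textbf{Step 2: Convexity in the imaginary variable.}
Write $m(y)=U(iy)$ for $y\in B_2$. Given $y_0,y_1\in B_2$, apply Lemma~\ref{LEM:strip} to $F(\zeta)=U(iy_0+\zeta(y_1-y_0))$. By~\eqref{EQ:U} we may take $A_0=4^Nm(y_0)$ and $A_1=4^Nm(y_1)$, which gives
\[
    m((1-s)y_0+sy_1)\le C\big((1-s)m(y_0)+s\,m(y_1)\big)\qquad\forall\,s\in[0,1].
\]
Let $\psi$ be the convex envelope of $m$ on $B_2$. By Carath\'eodory's theorem, $\psi$ is an infimum over convex combinations of at most $n+2$ points. Iterating the last inequality thus yields $\psi\le m\le C_0\psi$, where $C_0$ depends only on $n$ and $N$. By~\eqref{EQ:U},
\begin{equation}\label{EQ:sandwich}
    \br x^{-N}\psi(y)\le U(x+iy)\le C_0\br x^N\psi(y)\qquad\forall\,x\in\R^n,\ y\in B_2.
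\end{equation}

Put $S=T_r/(2KC_0)$, and take $T_*$ so large that $S\ge2V(0)$. Then $\psi\ge S$ on the unit sphere. As $\psi$ is even and convex, it is nondecreasing along rays. Hence $\psi(y)\ge S$ for $1\le|y|\le2$, and
\[
    D=\{y\in B_2:\psi(y)<S\}
\]
is a symmetric convex subset of the open unit ball. It has positive volume, since $m$ is continuous and $m(0)\le S/2$.

If $\psi(y)<sS$ with $s\ge1$, convexity gives $\psi(y/(2s))\le\psi(0)+\psi(y)/(2s)<S$. Thus $\{\psi<sS\}\subseteq2sD$. With $L=n+j$, it follows that
\begin{equation}\label{EQ:volume}
    \int_{1\le|y|\le2}\psi(y)^{-L}\dif y\le\sum_{l\ge0}(2^lS)^{-L}\,(2^{l+2})^n|D|\le CS^{-L}|D|.
\end{equation}

\medskip\noindent\textbf{Step 3: The weight near $\R^n$.}
Fix $x_0\in\R^n$ and put $\delta=1/(S\br{x_0}^N)\le1$. For $x\in B(x_0,2)$ and $b\in D$, apply Lemma~\ref{LEM:strip} to $F(\zeta)=U(x+\zeta b)$. By~\eqref{EQ:temperate} and~\eqref{EQ:sandwich}, we may take $A_0=KV(x)$ and $A_1=C_0\br x^NS$. Since $\delta A_1\le3^NC_0$ and $V\ge1$, evaluation at $\zeta=i\delta$ gives
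\begin{equation}\label{EQ:nearreal}
    U\le C_1V(x_0)\qquad\text{on }B(x_0,2)+i\delta D,
\end{equation}
where $C_1$ depends only on $n$, $N$ and $K$.

\medskip\noindent\textbf{Step 4: The polynomial.}
Choose
\[
    \epsilon=\min\Big\{\frac12,\frac c{4C_1}\Big\},\qquad\theta=\frac\epsilon{4KC_0},\qquad k=NL+n,
\]
and let $\varphi=2\epsilon U+k\log(1+|z|^2)$. Let $\chi=\chi(y)$ be a fixed smooth function which equals $1$ for $|y|\le1$ and has compact support in $\{|y|<2\}$. Then $\chi g$ extends by zero to a smooth function on $\CC^n$. The form $\eta=\bar\partial(\chi g)=g\,\bar\partial\chi$ is supported where $1\le|y|\le2$. On that set, \eqref{EQ:gbound} and~\eqref{EQ:sandwich} give $|g|^2\le\exp(\epsilon S\br x^{-N})\le e^{\epsilon U}$, and so
\[
    |\eta|^2e^{-\varphi}\le C\br x^{-2k}\exp\big(-\epsilon\br x^{-N}\psi(y)\big)\le C\br x^{NL-2k}\,\psi(y)^{-L}.
\]
By~\eqref{EQ:volume} and Theorem~\ref{THM:hormander}, there is an $h$ with $\bar\partial h=\eta$ and
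\begin{equation}\label{EQ:h}
    \int_{\CC^n}|h|^2e^{-2\epsilon U}\br z^{-2k-4}\le CS^{-L}|D|.
\end{equation}

After a change on a null set, $p=\chi g-h$ is entire. The function $\chi g$ is bounded and $U\le r\log\br z+O(1)$, so $\int|p|^2\br z^{-2\epsilon r-2k-4}<\infty$. By the mean value inequality and Liouville's theorem, $p$ is a polynomial of degree at most $r/2+k+2$. Since $T_r\le Cr$, this is at most $r$ once $T_*$ is large enough.

\medskip\noindent\textbf{Step 5: Restriction to $\R^n$.}
On the tube $\{|y|<1\}$, the function $h=g-p$ is holomorphic. Consider
\[
    D'=\{z\in\CC^n:\Re(\zeta z)\in D\ \text{ for all }\zeta\in\CC,\ |\zeta|\le1\}.
\]
This set is invariant under multiplication by complex numbers of modulus one, and $\frac12(D+iD)\subseteq D'\subseteq D+iD$. For $x\in\R^n$ and $z\in D'$, the value $|h(x)|^2$ is at most the mean of $|h(x+\delta\zeta z)|^2$ over $|\zeta|=1$. Averaging over $z\in D'$ gives
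\[
    |h(x)|^2\le\frac{4^n}{|D|^2}\int_D\int_D|h(x+\delta a+i\delta b)|^2\dif a\dif b.
\]
We integrate over $x\in B(x_0,1)$, and then use~\eqref{EQ:nearreal} and~\eqref{EQ:h}:
\begin{align*}
    \int_{B(x_0,1)}|h|^2\dif x
    &\le\frac{4^n}{\delta^n|D|}\int_{B(x_0,2)+i\delta D}|h|^2\\
    &\le\frac C{\delta^n|D|}\,e^{2\epsilon C_1V(x_0)}\br{x_0}^{2k+4}\,S^{-L}|D|\\
    &\le CS^{-j}\br{x_0}^{nN+2k+4}\,e^{cV(x_0)/2}.
\end{align*}
As $V(x)/\log|x|\to\infty$, the power of $\br{x_0}$ is at most $Ce^{cV(x_0)/2}$. Since $S$ is a fixed multiple of $T_r$, the lemma follows.
\end{proof}

\section{The upper bounds converge exactly for determinate measures}\label{SEC:char}
\begin{proof}[Proof of Theorem~\ref{THM:main1}]
The function $M_r(v)$ is continuous in $v$ and nondecreasing in $r$. By compactness of the sphere, (v) is equivalent to $M_r\to\infty$. By~\eqref{EQ:MT}, it is also equivalent to $T_r\to\infty$.

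\medskip\noindent\textbf{Each condition implies (v).}
Clearly (i) implies (ii), and (ii) implies $T_r\to\infty$ by Proposition~\ref{PROP:lower}.

Each of (iii) and (iv) implies that polynomials are dense in $L^1(\mu)$. For (iv) this is immediate. For (iii), if density failed, there would be a real $\phi$ with $\|\phi\|_{L^\infty(\mu)}=1$ that annihilates all polynomials. The measure $(1+\phi)\mu\ne\mu$ would then have the moments of $\mu$.

Now suppose that polynomials are dense in $L^1(\mu)$, but $M:=\sup_rM_r(v)<\infty$ for some $v$. Let $\phi$ be smooth and supported in the open unit ball, with $|\phi|\le1$. Integration by parts gives $|\int p\,\partial_v\phi\dif x|\le M\int|p|\dif\mu$ for all polynomials $p$. Since $w$ is bounded away from zero on $B_1$, this extends to all $p\in L^1(\mu)$. Hence $|\partial_v\phi|\le Mw\le M\kappa$ almost everywhere. This is false for rapidly oscillating $\phi$, so (v) holds.

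\medskip\noindent\textbf{Condition (v) implies all the others.}
Let $T_r\to\infty$, and let $\nu$ satisfy $\int e^{c_0V}\dif\nu<\infty$ for some $c_0>0$. This includes $\nu=\mu$. Fix $q\in[1,\infty)$ and $\xi\in\R^n$. The function $e^{i\xi\cdot z}$ is bounded on the tube $\{|y|<2\}$, so a constant multiple of it satisfies~\eqref{EQ:gbound}. Lemma~\ref{LEM:approx} with $c=2c_0/q$ gives polynomials $p_r$ with
\[
    \int_{B(x,1)}|p_r(a)-e^{i\xi\cdot a}|^2\dif a\le CT_r^{-1}e^{2c_0V(x)/q}\qquad\forall\,x\in\R^n.
\]
By Cauchy--Schwarz, the polynomials $\tilde p_r(x)=|B_1|^{-1}\int_{B_1}p_r(x+a)e^{-i\xi\cdot a}\dif a$ satisfy
\[
    |\tilde p_r(x)-e^{i\xi\cdot x}|\le CT_r^{-1/2}e^{c_0V(x)/q}\qquad\forall\,x\in\R^n.
\]
Hence $\tilde p_r\to e^{i\xi\cdot x}$ in $L^q(\nu)$. By uniqueness of the Fourier transform, these exponentials span a dense subspace of $L^q(\nu)$. This proves (iv) for $\nu$ and every $q$.

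A measure is determinate whenever polynomials are dense in its $L^q$-space for some $q>2$, see Fuglede~\cite{Fug} or~\cite[Section 3]{PS}. This gives (iii).

For (i), let $t$ exceed the infimum of $f$ on the support of $\nu$. Choose a continuous function $g$ with compact support in $\{f<t\}$ and $\int g^2\dif\nu=1$. Take real polynomials $p_l\to g$ in $L^4(\nu)$. Since $f\in L^2(\nu)$, we have $\int p_l^2\dif\nu\to1$ and $\int fp_l^2\dif\nu\to\int fg^2\dif\nu<t$. Therefore $\lim_r\ub f\nu r<t$.
\end{proof}

\section{For unimodal potentials the rate is given by a Krein integral}\label{SEC:krein}
\begin{proof}[Proof of Theorem~\ref{THM:main3}]
Write $J_r(v)=\int_\R\min\{V(tv),r\}(1+t^2)^{-1}\dif t$. By~\eqref{EQ:MT}, it suffices to show that $T_r(v)\asymp J_r(v)$ for large $r$, uniformly in $v$. The last claim of the theorem then follows because $J_r(v)$ is continuous in $v$ and increases to Krein's integral as $r\to\infty$.

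Fix $j_0$ such that $B_1\subseteq\Omega_s$ and $\Omega_{2s}\subseteq\Lambda\Omega_s$ for all $s\ge2^{j_0}$. For such $s$, the set $\{t\in\R:tv\in\Omega_s\}$ is an interval $[-\rho(s),\rho(s)]$ with $\rho(s)\ge1$. Let $r\ge2^{j_0}$.

\medskip\noindent\textbf{Upper bound.}
Let $u\in\cU_r$ and $\rho=\rho(r)$. For $|t|\le\rho$ we have $u(tv)\le V(tv)\le r$. For $|t|>\rho$, inequality~\eqref{EQ:BW} gives $u(tv)\le r+r\log(2|t|/\rho)$. A subharmonic function of logarithmic growth is bounded in the upper half-plane by its Poisson integral, so
\[
    u(iv)\le\frac1\pi\int_\R\frac{u(tv)}{1+t^2}\dif t\le J_r(v)+C\frac r\rho.
\]
Since $V(tv)>r$ for $|t|>\rho$, we also have $r/\rho\le CJ_r(v)$. Hence $T_r(v)\le CJ_r(v)$.

\medskip\noindent\textbf{Lower bound.}
For $j\ge j_0$, take a supporting hyperplane of $\Omega_{2^j}$ at the point $\rho(2^j)v$. It gives a real linear form $\ell_j$ with $\ell_j(v)=1/\rho(2^j)$ and $|\ell_j|\le1$ on $\Omega_{2^j}$. Set
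\[
    u(z)=\sum_{j_0\le j\le\log_2r}2^j\,G(\ell_j(z)).
\]
This function is continuous, nonnegative and psh, and $u\le2r\log\br z+O(1)$. Suppose that $x\in\R^n$ and $2^{l-1}<V(x)\le2^l$. The terms with $j\ge l$ vanish at $x$, and $|\ell_j(x)|\le\Lambda^{l-j}$ for $j_0\le j<l$. Thus
\[
    u(x)\le\sum_{j<l}2^j\log(2\Lambda^{l-j})\le CV(x),
\]
and a fixed multiple of $u$ lies in $\cU_r$. As $G(it)=\operatorname{arsinh}t\ge t/2$ for $0\le t\le1$, we get $\sum_j2^j/\rho(2^j)\le CT_r(v)$, the sum being over the same range of $j$. By Fubini's theorem,
\[
    \int_1^\infty\frac{\min\{V(tv),r\}}{t^2}\dif t\le2^{j_0}+\int_{2^{j_0}}^r\frac{\dif s}{\rho(s)}\le2^{j_0}+\sum_j\frac{2^j}{\rho(2^j)}.
\]
Since $V$ is even and $T_r(v)\ge1$, we conclude that $J_r(v)\le CT_r(v)$.
\end{proof}

\section{Discussion}\label{SEC:discussion}
For a temperate reference measure, one sequence of numbers controls Lasserre's upper bounds on $\R^n$. The bounds converge for all $f$ exactly when the smallest directional Markov factor $M_r$ is unbounded, which is exactly when the measure is determinate. For nondegenerate coercive objectives, the error has order $M_r^{-2}$.

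\subsection*{Extensions}
The following examples show which extensions are impossible.
\begin{itemize}
    \item \emph{For general measures, convergence does not imply determinacy.} Let $\mu$ be the average of the Gaussian $\Gamma_2$ on $\R^2$ and a copy of the univariate measure $\Gamma_{1/2}$ on the line $\{x_2=0\}$. The second summand is indeterminate, and hence so is $\mu$. Densities of the form $x_2^2\sigma$ vanish on that line. The bounds for $\mu$ therefore converge for all $f$, by the last part of Theorem~\ref{THM:main1} applied to a multiple of $x_2^2\,\Gamma_2$.

    \item \emph{For general measures, determinacy does not imply convergence.} There are determinate measures $\mu$ on $\R$ for which $\nu=(1+x^2)\mu$ is indeterminate~\cite{BD}. Let $a$ lie in the support of $\mu$. The N-extremal solutions of an indeterminate moment problem have pairwise disjoint supports~\cite{Akh}. So some measure with the moments of $\nu$ has its support at a distance $\delta>0$ from $a$. For $f=(x-a)^2(1+x^2)$ and every sum of squares $\sigma$, we get $\int f\sigma\dif\mu\ge\delta^2\int\sigma\dif\nu\ge\delta^2\int\sigma\dif\mu$, although $\fmin=0$.

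    \item \emph{Theorem~\ref{THM:main3} needs an assumption on the shape of $V$.} Let $\Pi\subseteq\R^2$ be the parabola $\{x_2=x_1^2\}$. The potential $V(x)=1+|x|^{1/4}+\operatorname{dist}(x,\Pi)^2$ is temperate, and its Krein integral diverges in every direction. The image $\nu$ of the univariate measure $\Gamma_{3/4}$ under $t\mapsto(t,t^2)$ is indeterminate and satisfies $\int e^V\dif\nu<\infty$. By the last part of Theorem~\ref{THM:main1}, the hierarchy fails for every temperate measure with potential $V$.
\end{itemize}
We do not know a comparable description of the good reference measures in the absence of a regularity assumption such as~\eqref{EQ:temperate}.

\appendix

\section{Proof of the weighted three lines lemma}\label{SEC:strip}
We prove Lemma~\ref{LEM:strip}. Since $\br{t+t'}\le\br t\br{t'}$, it suffices to treat $t=0$, and we may assume $0<s<1$. By the Phragm\'en--Lindel\"of principle, $F$ is bounded in the strip $0<\Im\zeta<1$ by the Poisson integral of its boundary values:
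\[
    F(is)\le\int_\R\big(P_-(t)F(t)+P_+(t)F(t+i)\big)\dif t,\qquad
    P_\pm(t)=\frac{\sin\pi s}{2(\cosh\pi t\pm\cos\pi s)}.
\]
The kernels $P_-$ and $P_+$ have total mass $1-s$ and $s$, respectively. For $|t|\ge1$, both are at most $C\min\{s,1-s\}e^{-\pi|t|}$. Hence $\int\br t^NP_-\dif t\le C_N(1-s)$ and $\int\br t^NP_+\dif t\le C_Ns$, which gives the claim. \qed

\section{Examples of temperate measures}\label{SEC:examples}
We first note that if~\eqref{EQ:temperate} and~\eqref{EQ:density} hold and $\mu$ has finite moments, then $V(x)/\log|x|\to\infty$ automatically. Indeed, $w\ge e^{-CV(x)}$ on $B(x,1)$, so $|x|^ke^{-CV(x)}$ is bounded for every $k$, with $C$ independent of $k$.

Suppose that $\log w$ has bounded gradient or bounded Hessian. Then its mean over $B(x,1)$ is at least $\log w(x)-C$, so $w$ is bounded by Jensen's inequality. Put $V=1+\log(\sup w/w)$. In the first case, $V$ is Lipschitz. In the second case, positivity of $V$ gives $|\nabla V|^2\le CV$, so $\sqrt V$ is Lipschitz. In both cases~\eqref{EQ:temperate} holds with $N=2$.

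Finally, let $w(x)=\pi^{-n/2}\int e^{-|x-b|^2}\dif\nu(b)$ for a probability measure $\nu$ with finite moments, and put $V=1+\log(\pi^{-n/2}/w)$. Jensen's inequality and the bound $|x+a-b|^2\le2|x-b|^2+2|a|^2$ give $V(x+a)\le2V(x)+2|a|^2$. So~\eqref{EQ:temperate} again holds with $N=2$. Other nonsingular covariances reduce to this one by a linear change of variables.

\end{document}
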